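# A Short Proof of the Ma–Liu–Bai Bound on the ML Decoding Error Probability of Binary Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short proof is given of the upper bound of Ma, Liu and Bai on the maximum-likelihood (ML) word-error probability of binary linear codes, and of ensembles of such codes, with antipodal signalling over additive white Gaussian noise (AWGN) channels. The list-decoding reduction of the original proof is kept, and its analysis of triplet-wise error probabilities is replaced by two elementary steps. Firstly, all codewords of a given weight are compared with one reference codeword of that weight, so they need not be grouped into pairs. Secondly, two pair-wise error events of equal weight are independent and equally likely once their common coordinates are fixed, so the required estimate is just the non-negativity of a variance. No angles, two-dimensional Gaussian integrals or parity cases occur. The same proof allows the second-order correction in the bound to be doubled, and it gives the companion bound on the bit-error probability of the bit-wise optimal decoder.

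## I. Introduction

The ML decoding error probability of a code can rarely be computed, and the union bound, although it needs only the weight spectrum, exceeds one at low signal-to-noise ratio for most codes. Many of the remedies surveyed in [1] use Gallager's first bounding technique, which applies the union bound only inside a chosen region and counts every received vector outside it as an error. Building on [2], Ma, Liu and Bai [3] defined this region by a list decoder. Their main result [3, Theorem 5] involves only the weight spectrum, the $Q$-function and binomial probabilities.

Most of the work in [3] concerns the overlap of error events. The codewords of each weight are grouped into pairs. The error probability of a pair is written as a double Gaussian integral, this integral is shown to increase with an angle, and the angle is shown to be non-obtuse [3, Lemmas 1, 3 and 4]. Even and odd multiplicities then give different bounds [3, Theorem 3], which must be merged before they can be averaged over an ensemble [3, Theorem 4].

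We remove all of these steps. For each weight we fix one reference codeword, and we charge every other codeword only for the part of its error event that the reference does not cover. If $q$ is the pair-wise error probability, a one-line computation bounds the probability of that part by $q-q^2$, whereas $q-q^2/2$ would be enough. The resulting bound is affine in the number of codewords, so it passes directly to ensembles.

The ingredients have the following origins. The list decoder and the independence argument in Lemma 1 are from [2], [3], and are proved again here. The use of a reference event is Kounias' inequality [4], a special case of Hunter's [5]. Second-order inequalities of this kind were applied to ML decoding by Yousefi and Khandani [6]. The closest work is that of Ma, Liu and Zhuang [7, Theorem 1], who use one reference codeword for the whole code; their bound needs a finer enumerator than the weight spectrum, as well as two-dimensional integrals. For linear programming decoding, Gidon and Be'ery [8] combine Hunter's inequality with a product estimate for intersections, again justified through angles. Our Lemma 2 is a special case of Slepian's inequality [9], which we do not invoke. We prove it by the standard argument for conditionally independent, identically distributed variables (see, e.g., [10]). The contribution of this paper is to combine these tools, one weight at a time, into a direct proof of the full theorem of [3].

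**Structure:** Sec. II fixes the notation. Sec. III truncates the weight spectrum. Sec. IV bounds the contribution of one weight. Sec. V deduces the main theorem for codes and ensembles and treats bit errors. Sec. VI concludes.

## II. Preliminaries

### A. Pair-Wise Error Events

Let $\mathcal C$ be a binary linear code of length $n$. A uniformly chosen codeword $\underline c$ is sent as $\phi(\underline c)=((-1)^{c_i})_{0\le i<n}$. The received vector is $\underline y=\phi(\underline c)+\underline z$, where the $z_i$ are independent $\mathcal N(0,\sigma^2)$ variables. Let $E$ be the error event of the ML decoder, which has the smallest word-error probability of all decoders. Ties in Euclidean distance have probability zero and are ignored.

The events below are considered with the all-zero codeword transmitted, so that the $y_i$ are independent $\mathcal N(1,\sigma^2)$ variables. For a codeword $\underline c$ of Hamming weight $d\ge1$, put

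$$
E(\underline c)\triangleq\Big\{\sum_{i\in\operatorname{supp}\underline c}y_i\le0\Big\}.
$$

This is the event that $\phi(\underline c)$ is at least as close to $\underline y$ as $\phi(\underline 0)$ is. Its probability is $q_d\triangleq Q(\sqrt d/\sigma)$, where $Q$ is the standard Gaussian tail function. Let $A_d$ be the number of codewords of weight $d$, and let $E_d$ be the union of their events $E(\underline c)$.

### B. Binomial Probabilities

Let $B(p,N,N_\ell,N_u)$ be the probability that a binomial variable with $N$ trials and success probability $p$ lies in $[N_\ell,N_u]$. Put $p_b\triangleq\Pr\{y_i\le0\}=Q(1/\sigma)$. For an integer $0\le d^*\le n$, define

$$
\mathcal R\triangleq\{y_i\le0\text{ for at most }d^*\text{ indices }i\},\qquad
\beta_m\triangleq B\big(p_b,\max\{n-m,0\},0,d^*-1\big).
$$

The complement of $\mathcal R$ has probability $B(p_b,n,d^*+1,n)$.

**Remark.** In [3], $\beta_{2d}$ is written $B(p_b,n-2d,0,d^*-1)$, and the case $2d>n$ is not discussed. We read a negative length as length zero, since no coordinates remain. The factor cannot be read as $0$. For the $[3,2]$ even-weight code with $d^*=3$, that reading would give the false bound $\Pr\{E\}\le q_2$.

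## III. Truncation of the Weight Spectrum

The following decoder, taken from [2], [3], serves only for the analysis.

**Algorithm 1.**

- S1. List every codeword $\underline c$ such that $(-1)^{c_i}y_i\le0$ for at most $d^*$ indices $i$.
- S2. Output the listed codeword whose image is nearest to $\underline y$. Report a failure if there is none.

**Proposition 1.** For every binary linear code of length $n$ and every $0\le d^*\le n$,

$$
\Pr\{E\}\le\sum_{d=1}^{2d^*}\Pr\{E_d\cap\mathcal R\}+B(p_b,n,d^*+1,n).\tag{1}
$$

*Proof.* Since ML decoding is optimal, it suffices to bound the error probability of Algorithm 1. Multiplying $\underline y$ coordinate-wise by $\phi(\underline c)$, where $\underline c\in\mathcal C$, translates the list and the output by $\underline c$. As the noise is symmetric, we may assume that $\underline0$ is sent.

On $\mathcal R$, the word $\underline0$ is listed. Suppose that the output is $\underline c\ne\underline0$. Then $E(\underline c)$ occurs. Each $i\in\operatorname{supp}\underline c$ satisfies $y_i\le0$ or $-y_i\le0$, and each alternative holds for at most $d^*$ such indices, because both $\underline0$ and $\underline c$ are listed. Hence $\underline c$ has weight at most $2d^*$. Adding the probability of the complement of $\mathcal R$ gives (1). ∎

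## IV. Union Bounds for a Fixed Weight

### A. Union Bounds Using Single Codewords

**Lemma 1.** Let $\underline c\neq\underline 0$, and let $F\subseteq E(\underline c)$ be an event determined by the coordinates in a set $J\supseteq\operatorname{supp}\underline c$ with $|J|\le m$. Then

$$
\Pr\{F\cap\mathcal R\}\le\Pr\{F\}\,\beta_m .
$$

*Proof.* Enlarge $J$ to size $\min\{m,n\}$. On $F$, some coordinate in $J$ is non-positive. On $F\cap\mathcal R$, therefore, at most $d^*-1$ coordinates outside $J$ are non-positive. This last condition is independent of $F$ and has probability $\beta_m$. ∎

Taking $F=E(\underline c)$ and $m=d$, and summing over the codewords of weight $d$, we obtain

$$
\Pr\{E_d\cap\mathcal R\}\le A_d\,q_d\,\beta_d.\tag{2}
$$

### B. Union Bounds Using a Reference Codeword

**Lemma 2.** If $\underline a$ and $\underline c$ both have weight $d\ge1$, then

$$
\Pr\{E(\underline c)\setminus E(\underline a)\}\le q_d-q_d^2 .
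$$

*Proof.* Condition on the $y_i$ with $i$ in both supports. The remaining parts of the two supports are disjoint and of equal size. Hence $E(\underline a)$ and $E(\underline c)$ are conditionally independent and have the same conditional probability $g$, a random variable of mean $q_d$. Thus

$$
\Pr\{E(\underline c)\setminus E(\underline a)\}=\mathbf E[g(1-g)]=q_d-q_d^2-\operatorname{Var}(g)\le q_d-q_d^2 .\qquad∎
$$

**Proposition 2.** For every $d\ge1$ and $0\le\lambda\le1$,

$$
\Pr\{E_d\cap\mathcal R\}\le(A_d-1)(q_d-\lambda q_d^2)\,\beta_{2d}+q_d.\tag{3}
$$

*Proof.* If $A_d=0$, the left side is zero and the right side is non-negative. Otherwise, fix a codeword $\underline a$ of weight $d$. Then $E_d$ is the union of $E(\underline a)$ and the $A_d-1$ events $E(\underline c)\setminus E(\underline a)$, where $\underline c$ runs over the other codewords of weight $d$. The first event has probability $q_d$. Each of the others is determined by the at most $2d$ coordinates in $\operatorname{supp}\underline a\cup\operatorname{supp}\underline c$. By Lemmas 1 and 2, its intersection with $\mathcal R$ has probability at most $(q_d-q_d^2)\beta_{2d}\le(q_d-\lambda q_d^2)\beta_{2d}$. ∎

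## V. Bounds for Codes and Ensembles

### A. Bounds for Word-Error Probabilities

An ensemble is a probability distribution on binary linear codes of length $n$, and a specific code is the case of a point mass. For an ensemble, $\Pr\{E\}$ and $A_d$ denote averages, so $A_d$ need not be an integer. Define

$$
h_\lambda(A_d)\triangleq\min\Big\{A_d\,q_d\,\beta_d,\ \ (A_d-1)(q_d-\lambda q_d^2)\,\beta_{2d}+q_d\Big\}.\tag{4}
$$

The main theorem of [3] is the case $\lambda=1/2$ of the following result.

**Theorem 1.** Let $\{A_d\}$ be the (average) weight spectrum of a binary linear code of length $n$, or of an ensemble of such codes, used with antipodal signalling over the AWGN channel. For every $0\le\lambda\le1$, the ML word-error probability satisfies

$$
\Pr\{E\}\le\min_{0\le d^*\le n}\Big\{\sum_{d=1}^{2d^*}h_\lambda(A_d)+B(p_b,n,d^*+1,n)\Big\}.\tag{5}
$$

*Proof.* Fix $d^*$ and average (1), (2) and (3) over the ensemble. The right sides of (2) and (3) are affine in $A_d$, with coefficients that do not depend on the code, so both inequalities hold with the average spectrum. Insert the smaller of the two into (1) and minimize over $d^*$. ∎

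**Remark.** The choice $\lambda=1$ is never worse than $\lambda=1/2$. If $A_d\ge1$, it lowers the second entry of (4) by $(A_d-1)q_d^2\beta_{2d}/2$. If $A_d<1$, the second entry is at least $A_dq_d$ for both choices, so the minimum is the first entry. The gain is of second order in $q_d$ and is small when $q_d$ is small.

### B. Bounds for Bit-Error Probabilities

Suppose now that every code has dimension $k\geq 1$ and a fixed linear encoder. Let $A_{i,d}$ be the (average) number of codewords of weight $d$ whose message has weight $i$. Put

$$
A'_d\triangleq\sum_i\frac ik A_{i,d},\qquad \hat i_d\triangleq\max\{i\mid A_{i,d}>0\},
$$

with $\hat i_d=0$ if $A_d=0$, and define

$$
h'_\lambda(A_d)\triangleq\min\Big\{A'_d\,q_d\,\beta_d,\ \ \frac{\hat i_d}{k}\Big[(A_d-1)(q_d-\lambda q_d^2)\,\beta_{2d}+q_d\Big]\Big\}.
$$

The case $\lambda=1/2$ of the next result is [3, Theorem 6]. As in [3], it concerns the decoder that minimizes the bit-error probability, which need not be the ML decoder.

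**Theorem 2.** In the setting of Theorem 1, with linear encoders of dimension $k$ and $0\le\lambda\le1$, the bit-error probability of the bit-wise optimal decoder satisfies

$$
P_b\le\min_{0\le d^*\le n}\Big\{\sum_{d=1}^{2d^*}h'_\lambda(A_d)+B(p_b,n,d^*+1,n)\Big\}.
$$

*Proof.* It suffices to treat Algorithm 1, counting all $k$ bits as wrong when it fails. By the symmetry used in Proposition 1 and the linearity of the encoder, we may assume that $\underline0$ is sent.

Let $X_d$ be the fraction of wrong message bits if $\mathcal R$ occurs and the output has weight $d$, and let $X_d=0$ otherwise. By the proof of Proposition 1, the fraction of wrong bits is at most $\mathbf 1_{\mathcal R^c}+\sum_{d=1}^{2d^*}X_d$. Writing $i(\underline c)$ for the message weight of $\underline c$, we have

$$
X_d\le\sum_{\underline c\text{ of weight }d}\frac{i(\underline c)}k\,\mathbf 1_{E(\underline c)\cap\mathcal R}
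\qquad\text{and}\qquad
X_d\le\frac{\hat i_d}k\,\mathbf 1_{E_d\cap\mathcal R}.
$$

Take expectations over the noise and the code, using Lemma 1 in the first inequality and (3) in the second. This gives $\mathbf E[X_d]\le h'_\lambda(A_d)$. Sum over $d$ and minimize over $d^*$. ∎

## VI. Conclusions

We have proved the Ma–Liu–Bai bound for binary linear codes and their ensembles over the AWGN channel, using one reference codeword per weight and the non-negativity of a variance. The proof also permits $q_d-q_d^2$ in place of $q_d-q_d^2/2$. It shows that the second-order correction does not depend on Gaussian geometry, since Lemmas 1 and 2 use only that the received coordinates are independent and identically distributed.

## References

[1] I. Sason and S. Shamai, "Performance analysis of linear codes under maximum-likelihood decoding: A tutorial," *Found. Trends Commun. Inf. Theory*, vol. 3, no. 1–2, 2006.

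[2] X. Ma, C. Li, and B. Bai, "Maximum likelihood decoding analysis of LT codes over AWGN channels," in *Proc. 6th Int. Symp. Turbo Codes and Iterative Information Processing*, 2010.

[3] X. Ma, J. Liu, and B. Bai, "New techniques for upper-bounding the ML decoding performance of binary linear codes," *IEEE Trans. Commun.*, vol. 61, 2013; arXiv:1104.1471.

[4] E. G. Kounias, "Bounds for the probability of a union, with applications," *Ann. Math. Statist.*, vol. 39, pp. 2154–2158, 1968.

[5] D. Hunter, "An upper bound for the probability of a union," *J. Appl. Probab.*, vol. 13, pp. 597–603, 1976.

[6] S. Yousefi and A. K. Khandani, "A new upper bound on the ML decoding error probability of linear binary block codes in AWGN interference," *IEEE Trans. Inf. Theory*, vol. 50, pp. 3026–3036, 2004.

[7] X. Ma, J. Liu, and Q. Zhuang, "New geometrical spectra of linear codes with applications to performance analysis," arXiv:1202.0621, 2012.

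[8] O. Gidon and Y. Be'ery, "On pseudocodewords and improved union bound of linear programming decoding of HDPC codes," arXiv:1203.1850, 2012.

[9] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, vol. 41, pp. 463–501, 1962.

[10] Y. L. Tong, *Probability Inequalities in Multivariate Distributions*. New York: Academic Press, 1980.
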